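# A Convexity Proof of Threshold Optimality for Remote Estimation Over Use-Dependent Channels With Rare Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar Gauss–Markov process with gain $a$ is estimated for $N$ steps across a packet-drop link, under a mean squared error cost. The drop probability is set by a finite state machine driven by the transmission decisions. Ward and Martins (2016) showed that, when all drop probabilities are small enough, the best symmetric transmission policy is a threshold policy. This note gives a shorter proof, valid whenever all drop probabilities are below $1/(1+Na^2)$. The cost-to-go is then a quadratic plus a bounded remainder, and Gaussian averaging makes the advantage of transmitting a strictly convex function of the error. The companion theorem for a white Gaussian process, which needs neither symmetry nor rare drops, is also proved directly. For vector processes with isotropic Gaussian noise and sufficiently rare drops, the same argument gives a best symmetric policy with convex no-transmission regions.

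## 1. Introduction

On a use-dependent channel, each attempt to transmit changes the reliability of later attempts. A battery may be drained, or a human operator may become overloaded. Transmitting and staying silent therefore lead to different channel states, each with its own cost-to-go. To obtain a threshold policy, one must compare these two functions without any knowledge of the channel's transition rule.

Ward and Martins (2016), cited below as WM, make this comparison by propagating monotonicity and slope bounds through a dynamic program. This note shows that it suffices to bound the *values* of the cost-to-go. The Gaussian noise then supplies the required bound on derivatives.

### 1.1 Outline of the main results

Both structural theorems of WM are proved, and no result from that paper is assumed.

The first, Theorem 1 (WM, Theorem 2), concerns a white Gaussian process. For arbitrary drop probabilities, some optimal policy is silent on an interval and transmits outside it.

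The second, Theorem 3 (WM, Theorem 5), is the main subject of this note. If every drop probability is below $1/(1+Na^2)$, the best symmetric policy transmits when the magnitude of the error exceeds a threshold. This condition covers the range used in the original proof, which is $p_q<1/(1+(2N+1)a^2)$.

After setting up the dynamic program, the original proof uses three lemmas on quasi-convex functions, an induction for monotonicity, a crossing criterion, and a second induction on one-sided difference quotients. These are replaced by one induction (Lemma 4) and the formula for the second derivative of the Gaussian density (Lemma 6).

Section 2 gives the model, Section 3 the proofs, and Section 4 the consequences for two applications. The Gaussian computation is in the Appendix.

### 1.2 Related literature

The model and both theorems are due to WM; see also the dissertation of Ward (2017). I know of no other proof of the second theorem.

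Lipsa and Martins (2009, 2011) obtain threshold policies when transmissions have an explicit cost. Chakravorty and Mahajan (2018) allow a Markov channel state and use majorization and quasi-convexity. In these papers the decisions do not affect the channel state, so the comparison described above does not arise. The error recursion and dynamic program below are standard in this literature. In particular, Lemma 2 is Lemma 3 of WM, who trace it to Lipsa and Martins (2009).

For the white process, WM invoke a moment-matching theorem of Vasconcelos and Martins (2013). Here the estimates are fixed first and the cheaper action is chosen pointwise. That idea is the nearest-neighbor condition of Lloyd (1982). Vasconcelos and Martins (2017) use this quantization viewpoint for the collision channel, and I claim no novelty for it.

The difference between the two action costs is known as the value of information (Soleymani et al., 2018). Lemma 6 is a classical heat-kernel estimate. The contribution of this note is to combine that estimate with Lemma 4 to show that the difference is convex.

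## 2. Problem Formulation

### 2.1 Notation

Write $X^n=(X_1,\dots,X_n)$, and similarly for other sequences. The symbol $W$ denotes a generic $\mathcal N(0,\sigma^2)$ variable, with $\sigma>0$. Policies and estimators are Borel measurable. Primes denote derivatives in the real argument of a function.

### 2.2 Problem formulation

The process satisfies
$$X_{n+1}=aX_n+W_n,\qquad n\ge0,$$
where $a\in\mathbb R$, the initial value $X_0=x_0$ is known, and the $W_n$ are independent copies of $W$.

The channel has a finite state set $\mathbb Q$ and a known initial state $Q_1=q_1$. Each state $q$ has a drop probability $p_q\in[0,1]$ and two successors: $q^0$ after silence and $q^1$ after an attempted transmission.

At time $n$, the policy chooses $R_n=\mathcal U_n(X^n,C^{n-1})\in\{0,1\}$, where $1$ means an attempt. The channel variable is $C_n=\mathbf 1\{U_n>p_{Q_n}\}$, where the $U_n$ are uniform on $[0,1]$ and independent of each other and of the noise. A *delivery* occurs when $L_n:=R_nC_n=1$. The output $Y_n$ is $X_n$ on delivery and an erasure symbol otherwise. The estimator observes $(Y^n,R^n)$, so it also knows the channel state.

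**Problem 1** (WM, Problem 2). For a finite horizon $N\ge1$, choose the policy to minimize
$$\sum_{n=1}^N E\big[(X_n-\hat X_n)^2\big],\qquad \hat X_n=E[X_n\mid Y^n,R^n].$$

## 3. Structural Results

### 3.1 Definitions

Let $K_n$ be the last delivery time in $\{1,\dots,n\}$, or $0$ if there is none. The *prediction error* just before the decision at time $n$ is $S_n=X_n-a^{n-k}X_k$, where $k=K_{n-1}$. It satisfies
$$S_1=W_0,\qquad S_{n+1}=a(1-L_n)S_n+W_n. \tag{1}$$

**Definition 1.** A *threshold policy* is silent exactly when $S_n\in\mathbb I_n(Q_n)$, where each $\mathbb I_n(q)$ is an interval, possibly empty or unbounded. It is a *symmetric threshold policy* if $\mathbb I_n(q)=[-\tau_n(q),\tau_n(q)]$ with $0\le\tau_n(q)<\infty$.

Transmission outside the interval is the convention of WM's introduction and figures. Their displayed definitions interchange the two actions.

**Definition 2.** A policy is *symmetric* if reflecting the noise since the last delivery never changes its decision. That is, whenever $K_{n-1}=k$, the decision $R_n$ is unchanged if $W_k,\dots,W_{n-1}$ are all negated while the earlier noise and $C^{n-1}$ are kept fixed.

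By (1) and induction on time, this includes every policy that is a function of $(|S_n|,Q_n)$ at each step. It also allows dependence on the history. WM do not define symmetry formally, and it is used here only through Lemma 2.

### 3.2 A threshold policy is optimal for a white Gaussian process

When $a=0$, we have $S_n=X_n=W_{n-1}$.

**Theorem 1.** *If $a=0$, then for any drop probabilities Problem 1 has an optimal policy that is a threshold policy.*

**Proof.** Set $J_{N+1}=0$ and define, backward in time,
$$F_n^q(x;u,w)=\min\big\{(x-u)^2+J_{n+1}(q^0),\ \ p_q(x-w)^2+J_{n+1}(q^1)\big\}, \tag{2}$$
$$J_n(q)=\inf_{u,w\in\mathbb R}E[F_n^q(W;u,w)].$$

The infimum is attained. To see this, take a minimizing sequence that converges in $[-\infty,\infty]^2$, and let $(u,w)$ be its limit with any infinite coordinate replaced by $0$. For each $x$, each entry in (2) either converges to its value at $(u,w)$ or tends to $+\infty$. By Fatou's lemma, $(u,w)$ is a minimizer.

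Now take any policy and any estimator, and condition on $(X^{n-1},C^{n-1})$. This fixes $Q_n$, the estimate $u$ that would follow silence, and the estimate $w$ that would follow a drop. The law of $X_n$ is still that of $W$. Hence
$$E\big[(X_n-\hat X_n)^2+J_{n+1}(Q_{n+1})\mid X^{n-1},C^{n-1}\big]\ge J_n(Q_n).$$
Taking expectations and summing shows that the total cost is at least $J_1(q_1)$.

Equality holds for the following pair. The estimator outputs $X_n$ on delivery and otherwise uses the minimizers for $(n,Q_n)$. The policy is silent exactly when the first entry in (2) is at most the second. Replacing this estimator by the conditional mean cannot raise the cost, so the policy solves Problem 1.

The first entry minus the second equals $(1-p_q)x^2$ plus an affine function of $x$. It is convex, so the set where it is nonpositive is an interval. ∎

### 3.3 The best symmetric policy when drops are rare

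Now let $a$ be arbitrary. The first step is the usual reduction to a dynamic program.

**Lemma 2.** *Under a symmetric policy, $X_n-\hat X_n=(1-L_n)S_n$ almost surely.*

**Proof.** Both sides vanish on delivery. Otherwise $K_n=k$ for some $k<n$, and the estimator knows $k$ and $X_k$.

Negating all $W_j$ with $j\ge k$ is a measure-preserving involution that leaves the history through time $k$ unchanged. On $\{K_n=k\}$, symmetry and induction on $j$ show that it also preserves $Q_j,R_j,C_j$ for $k<j\le n$. It therefore preserves this event, and on this event it fixes $(Y^n,R^n)$ and negates $S_n$. Thus $E[S_n\mid Y^n,R^n]=0$ there, which gives $\hat X_n=a^{n-k}X_k$. ∎

Set $V_{N+1}=0$ and $V_n=\min\{H_n^0,H_n^1\}$, where the costs of silence and of an attempt are
$$
\begin{aligned}
H_n^0(s,q)&=s^2+E[V_{n+1}(as+W,q^0)],\\
H_n^1(s,q)&=p_q\big(s^2+E[V_{n+1}(as+W,q^1)]\big)+(1-p_q)E[V_{n+1}(W,q^1)].
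\end{aligned}\tag{3}
$$
The recursion preserves measurability, evenness in $s$, and at most quadratic growth.

By (1), the conditional expectation of $(1-L_n)S_n^2+V_{n+1}(S_{n+1},Q_{n+1})$ given $(X^n,C^{n-1})$ is $H_n^{R_n}(S_n,Q_n)$. Summing and using Lemma 2, the cost of any symmetric policy is
$$E[V_1(W,q_1)]+\sum_{n=1}^N E\big[H_n^{R_n}(S_n,Q_n)-V_n(S_n,Q_n)\big]. \tag{4}$$
The sum is nonnegative. It vanishes exactly when the policy almost surely chooses an action of least cost in (3) at every step.

**Theorem 3.** *Suppose that*
$$p_q<\frac1{1+Na^2}\qquad\text{for all }q\in\mathbb Q. \tag{5}$$
*Then a symmetric threshold policy is optimal among all symmetric policies, and every optimal symmetric policy follows the same threshold rule almost surely.*

Thus Theorem 5 of WM, whose hypothesis is $p_q<1/(1+v)$, holds with $v=Na^2$ if $a\ne0$ and with any $v>0$ if $a=0$.

The proof uses one lemma about the dynamic program. Put
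$$\ell=\frac1{1+(N-1)a^2}\in(0,1].$$
Since $1+a^2\ell=(1+Na^2)\ell$, condition (5) says that $p_q(1+a^2\ell)<\ell$.

**Lemma 4.** *Under (5), for $1\le n\le N+1$ one can write $V_n(s,q)=\lambda_n(q)s^2+B_n(s,q)$, where*
$$0\le\lambda_n(q)<\ell,\qquad 0\le B_n(s,q)\le(N+1-n)\ell\sigma^2.$$

**Proof.** For $n=N+1$, take both terms to be zero. Given the claim for $n+1$, define
$$\lambda_n(q)=p_q\big(1+a^2\lambda_{n+1}(q^1)\big),\qquad G_n(s,q)=\lambda_{n+1}(q)\sigma^2+E[B_{n+1}(as+W,q)].$$
Then $0\le\lambda_n(q)<\ell$ and $0\le G_n\le(N+1-n)\ell\sigma^2$. Substituting in (3) gives
$$
\begin{aligned}
H_n^0(s,q)&=\big(1+a^2\lambda_{n+1}(q^0)\big)s^2+G_n(s,q^0),\\
H_n^1(s,q)&=\lambda_n(q)s^2+p_qG_n(s,q^1)+(1-p_q)G_n(0,q^1).
\end{aligned}\tag{6}
$$
Both expressions are at least $\lambda_n(q)s^2$, because $\lambda_n(q)<1$. The second is at most $\lambda_n(q)s^2+(N+1-n)\ell\sigma^2$. Their minimum therefore lies between these bounds. ∎

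**Proof of Theorem 3.** Fix $1\le n\le N$ and $q\in\mathbb Q$. By Lemma 4, $B_{n+1}$ takes values in $[0,(N-1)\ell\sigma^2]$. Lemma 6 in the Appendix then gives, in every channel state,
$$|G_n''|\le a^2(N-1)\ell=1-\ell.$$
Let $\Delta(s)=H_n^0(s,q)-H_n^1(s,q)$ be the advantage of transmitting. By (6),
$$\Delta''(s)\ \ge\ 2\big(1-\lambda_n(q)\big)-2(1-\ell)\ =\ 2\big(\ell-\lambda_n(q)\big)\ >\ 0. \tag{7}$$
Since $\Delta$ is even, (7) shows that it increases strictly to $+\infty$ as a function of $|s|$. Hence there is a finite $\tau_n(q)\ge0$ such that $\Delta(s)<0$ for $|s|<\tau_n(q)$ and $\Delta(s)>0$ for $|s|>\tau_n(q)$.

The symmetric threshold policy with these thresholds makes the sum in (4) vanish, so it is optimal among symmetric policies. Any other optimal symmetric policy must also make the sum vanish. It therefore follows the same rule almost surely, except possibly when $|S_n|=\tau_n(Q_n)$. That event has probability zero: given $(X^{n-1},C^{n-1})$, the state $Q_n$ is fixed and $S_n$ has a density. ∎

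**Remark 1.** The constant $v=(2N+1)a^2$ in WM comes from their Lemma 7. That lemma asserts, with no assumption on the drop probabilities, that a certain slope $\mathcal O_n$ is at most $2a^2(N+1-n)+a^2$. When every $p_q=1$, however, their recursion gives
$$\mathcal O_n=a^2+a^4+\dots+a^{2(N+2-n)}.$$
For $|a|>1$, a slope bound valid for all channels must therefore grow exponentially in $N$. This does not affect the existence of some $v$. The proof above recovers a linear $v$ by using the smallness of $p_q$ inside the induction.

**Remark 2.** The recursion printed in WM ends with $V_{N+1}(s,q)=s^2$, which adds an uncontrolled stage to Problem 1. The threshold conclusion holds for that variant too if $p_q(1+a^2)<\ell$ for all $q$. In that case $\Delta(s)=(1-p_q)(1+a^2)s^2$ at time $N$, and $V_N(s,q)=p_q(1+a^2)s^2+\sigma^2$. Discard the constant $\sigma^2$, start Lemma 4 at $n=N$, and proceed as before.

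## 4. Applications

### 4.1 Energy harvesting

WM represent a depleted battery by states with $p_q=1$. Theorem 1 permits such states, but Theorem 3 does not. For their parameters $a=1.1$ and $N=20$, condition (5) reads $p_q<1/25.2$, compared with $p_q<1/50.61$ for the original constant. Their numerical examples have larger drop probabilities, and the thresholds observed there are not explained by this note.

### 4.2 Regions displayed to an operator

In WM's second application, the no-transmission set is drawn on a two-dimensional display, where a connected region is desirable. The convexity argument does not use the ordering of the real line, so it extends to this setting.

**Corollary 5.** *Let $X_{n+1}=AX_n+W_n$ in $\mathbb R^d$, with independent $\mathcal N(0,\sigma^2I)$ noise and squared Euclidean error. Let $\alpha$ be the operator norm of $A$, and suppose that $p_q<1/(1+dN\alpha^2)$ for all $q$. Then some policy that is optimal among symmetric policies is silent exactly when $S_n$ lies in a compact, convex, origin-symmetric set, possibly empty, determined by $(n,Q_n)$.*

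**Proof.** Lemma 2 and (4) hold with $A$ in place of $a$ and squared norms in place of squares. Put $\ell=1/(1+d(N-1)\alpha^2)$, so that $p_q(1+\alpha^2\ell)<\ell$. In Lemma 4, replace $\lambda_n(q)s^2$ by $s^\top\Lambda_n(q)s$, where
$$\Lambda_{N+1}=0,\qquad \Lambda_n(q)=p_q\big(I+A^\top\Lambda_{n+1}(q^1)A\big).$$
The constant term of $G_n$ becomes $\sigma^2\operatorname{tr}\Lambda_{n+1}(q)$. The same induction gives $0\preceq\Lambda_n(q)\prec\ell I$ and $0\le B_n\le(N+1-n)d\ell\sigma^2$.

Let $u$ be a unit vector. If $Au=0$, then $G_n$ is constant along $u$. Otherwise, integrate out the noise orthogonal to $Au$ and apply Lemma 6 along $Au$. In both cases,
$$|\partial_u^2G_n|\le\alpha^2d(N-1)\ell=1-\ell.$$
Thus (7) becomes $\nabla^2\Delta\succeq2(\ell I-\Lambda_n(q))\succ0$. Since $\Delta$ is even, the set $\{\Delta\le0\}$ has the stated properties. By (4), staying silent exactly on this set is optimal among symmetric policies. ∎

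## 5. Conclusion

When all drop probabilities are below $1/(1+Na^2)$, the cost-to-go differs from a quadratic by a bounded function. After Gaussian averaging, this remainder has too little curvature to offset the convexity of the current squared error. The advantage of transmitting is therefore strictly convex, and the best symmetric policy is a threshold policy for every channel transition rule.

## Appendix A. Gaussian Averages of Bounded Functions

**Lemma 6.** *If $f:\mathbb R\to[0,b]$ is measurable, then $g(x)=E[f(x+W)]$ is twice continuously differentiable and $|g''|\le b/\sigma^2$.*

**Proof.** Write $g(x)=\int f(y)\varphi(y-x)\,dy$, where $\varphi$ is the density of $W$. Since $f$ is bounded, dominated convergence permits differentiation under the integral. The identity $\sigma^2\varphi''(w)=(w^2/\sigma^2-1)\varphi(w)$ gives
$$\sigma^2g''(x)=E\big[f(x+W)\,W^2/\sigma^2\big]-E\big[f(x+W)\big].$$
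Both expectations lie in $[0,b]$, so their difference has absolute value at most $b$. ∎
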